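# Robust Loss Functions for Partial Monitoring with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial monitoring, a learner repeatedly chooses one of $k$ actions and sees one of $m$ signals, but does not see its loss. For non-degenerate locally observable games, the best known regret bound over $n$ rounds is $O(k^{3/2}m\sqrt{n\log k})$, and the correct dependence on $k$ has remained open. We show that the worst-case minimax regret over these games is $\min\{n,m\sqrt{kn}\}$, up to a factor $O((\log k)^{5/2})$. The upper bound holds for every horizon and depends on neither the number of outcomes nor any other feature of the game. We treat each signal as a corrupted label and choose the loss estimator that is robust to the least favorable outcome distribution. We bound the value of this robust problem through a new inequality for the edge graphs of polyhedra.

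## 1 Introduction

Many decisions return feedback that differs from their cost. A seller who wants to track customers' valuations, for instance, learns only whether each offer was accepted. Finite partial monitoring is the standard model of such problems. Its classification theorem states that the minimax regret of a game is zero or grows like $\sqrt n$, $n^{2/3}$ or $n$ (Bartók et al. 2014, Lattimore and Szepesvári 2019a). The $\sqrt n$ rate belongs to the *locally observable* games, in which neighboring actions can be compared by playing them.

Much less is known about the cost of having many actions. For non-degenerate locally observable games, Lattimore and Szepesvári (2020) prove the bound $2k^{3/2}m\sqrt{3n\log k}$. The known lower bounds are of order $\sqrt{kn}$ and $m\sqrt n$. The difficulty is that only neighbors can be compared directly. Comparing distant actions may require a chain of $k$ comparisons, each of which adds noise.

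Our approach resembles the treatment of offline pricing by Biggs, Gao and Sun (2021). They regard an observation as a known linear corruption of a latent label, which gives a whole class of valid loss estimators. They choose within this class through a saddle point against the latent distribution, and find that an even mixture of two extreme valuations is least favorable. A similar saddle point arises in a general game. We have no closed form for the saddle point, but we show that even mixtures of two points suffice to control its value. Our contributions are the following:

- Using only unbiased comparisons along paths, we obtain the regret bound $8km\sqrt{n(1+\log k)}$.
- By analyzing the least favorable distribution directly, we obtain the bound $O(m\sqrt{kn}\,(\log k)^{5/2})$. Up to logarithms, this improves the best known bound by a factor of $k$.
- For all $k,m\ge2$, we construct a game with minimax regret at least $\min\{n,m\sqrt{kn}\}/101$. The exponents of $k$, $m$ and $n$ are therefore simultaneously optimal.

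## 2 Related Literature

Partial monitoring goes back to Rustichini (1999). Loss estimates obtained by inverting the feedback appear in Piccolboni and Schindelhauer (2001) and Cesa-Bianchi et al. (2006). Foster and Rakhlin (2012) established the $\sqrt n$ rate against an adversary. Bartók (2013) obtained a square-root dependence on the number of actions, but multiplied by a game-dependent quantity that can be arbitrarily large for games of fixed size.

Lattimore and Szepesvári (2019b) removed such quantities at the price of a factor $k^{3/2}$, using the information-ratio method of Russo and Van Roy (2016). Lattimore and Szepesvári (2020) attained this rate with an algorithm that optimizes its estimator in each round. These two papers are the closest to ours. The same factor appears in later best-of-both-worlds bounds (Tsuchiya et al. 2023) and contextual bounds (Balagopalan et al. 2026). General complexity measures also describe adversarial regret (Lattimore 2022, Foster et al. 2022), but they must still be evaluated for a given class of games.

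Loss correction for corrupted labels was developed by Natarajan et al. (2013) and van Rooyen and Williamson (2018). Biggs et al. (2021) add the minimum variance and robust choices of correction.

Several of our tools are known. Lemmas 1 and 2 are versions of facts in Lattimore and Szepesvári (2019a,b). The program in Section 5 and its dual are those of Lattimore and Szepesvári (2020) and Lattimore and György (2021). Our regularizer combines Shannon entropy with the square-root potential of Audibert and Bubeck (2009). We include proofs of these steps. The main new results are Lemma 5 and Theorem 1.

## 3 Problem Formulation

### 3.1 Games, Regret, and Assumptions

A game consists of a loss matrix $L\in[0,1]^{k\times d}$ and a signal matrix $\Phi\in[m]^{k\times d}$, both known, where $k,m\ge2$. An adversary fixes outcomes $x_1,\dots,x_n\in[d]$. In round $t$, the learner draws an action $i_t\in[k]$ and observes $\Phi_{i_tx_t}$. The regret is

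$$\mathrm{Reg}_n=\max_{i\in[k]}\ \mathbb E\sum_{t=1}^n(L_{i_tx_t}-L_{ix_t}).$$

The minimax regret $\mathrm{Reg}^*_n$ is the infimum over learners of the supremum over outcome sequences.

Let $\mathcal D$ be the simplex of distributions on $[d]$, and let $L_i$ be row $i$ of $L$.

**Definition 1** *(Cells and neighbors).* The cell of action $i$ is $C_i=\{\theta\in\mathcal D: L_i\cdot\theta\le L_j\cdot\theta\text{ for all }j\}$. An action is *Pareto optimal* if its cell has dimension $d-1$. Two Pareto optimal actions are *neighbors* if their cells meet in dimension $d-2$.

**Assumption 1** *(Non-degeneracy).* The rows of $L$ are distinct, and every nonempty cell has dimension $d-1$.

**Assumption 2** *(Local observability).* For each pair of neighbors $i,j$, there are functions $g,g':[m]\to\mathbb R$ such that
$$L_{ix}-L_{jx}=g(\Phi_{ix})-g'(\Phi_{jx})\qquad\text{for all }x\in[d].\tag{1}$$

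These are the assumptions of Lattimore and Szepesvári (2020). We identify each Pareto optimal action with its loss vector, and write $V\subset[0,1]^d$ for the set of these vectors. Their cells are closed and cover almost all of $\mathcal D$, so they cover $\mathcal D$. For $\theta\ge0$, the least loss is therefore

$$h(\theta)=\min_{v\in V}v\cdot\theta .$$

The function $h$ is concave and positively homogeneous. Throughout, $\|\cdot\|$ is the maximum norm, $\log$ is the natural logarithm, and $\Lambda=3+\log k$.

**Lemma 1** *(Improving neighbors).*

(a) If $\theta\ge0$ and $v\in V$ satisfy $v\cdot\theta>h(\theta)$, then $v$ has a neighbor $v'$ with $v'\cdot\theta<v\cdot\theta$.

(b) Let $f\in\mathcal D$, and let $v_0\in V$ minimize $v\cdot f$. Every $u\in V$ is joined to $v_0$ by a simple path of neighbors along which $v\cdot f$ does not increase.

The proof is in Appendix A.

### 3.2 Connection between Outcomes and Observed Signals

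Define $S_i\in\{0,1\}^{m\times d}$ by $(S_i)_{sx}=\mathbf 1\{\Phi_{ix}=s\}$. Suppose the outcome has law $f$ and the action is drawn independently from $\pi$. The observed action and signal then have law $T_\pi f$, where $T_\pi$ stacks the matrices $\pi_iS_i$. The outcome thus plays the role of the clean label, and the observation is its corrupted version. A function $G$ of the observation is unbiased for a vector $c\in\mathbb R^d$ exactly when $T_\pi^\top G=c$. This system usually has many solutions.

**Example 1** *(Tracking valuations).* Prices and valuations lie in $[k]$, the loss is $|i-x|/k$, and the signal is the purchase indicator $\mathbf 1\{x\ge i\}$. The neighbors are consecutive prices, and
$$L_{i+1,x}-L_{ix}=\big(1-2\cdot\mathbf 1\{x\ge i+1\}\big)/k.$$
The game is locally observable, although no action reveals its own loss in general. The extreme prices are $k-1$ comparisons apart, but each comparison has size only $1/k$. Our analysis keeps track of these sizes.

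## 4 Low Variance Unbiased Estimators

We first use the freedom in (1) to center the estimator. This parallels the robust pricing estimator of Biggs et al. (2021), which centers the purchase indicator at $1/2$.

**Lemma 2** *(Centered estimator).* For neighbors $v,v'$, the functions in (1) can be chosen with absolute values at most $m\|v-v'\|$. Consequently, for all $\theta,f\in\mathcal D$,
$$|(v-v')\cdot(\theta-f)|\le\|v-v'\|\,(\xi_v+\xi_{v'}),\tag{2}$$
where $\xi_u=m\|S_u(\theta-f)\|_1$.

*Proof.* Form a bipartite graph on two copies of $[m]$, joining $\Phi_{vx}$ to $\Phi_{v'x}$ for each $x$. Label the two sides with the values of $g$ and $g'$. Adjacent labels differ by at most $\|v-v'\|$, so the labels in a component lie in an interval of length $(2m-1)\|v-v'\|$. Subtracting the midpoint of this interval from the component preserves (1). Inequality (2) now follows from $v-v'=S_v^\top g-S_{v'}^\top g'$. ∎

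Fix $f\in\mathcal D$ and a minimizer $v_0\in V$ of $v\cdot f$. Define
$$\Delta_v=v\cdot f-h(f),\qquad \rho(\theta)=v_0\cdot\theta-h(\theta).$$
Thus $\Delta_v$ is the cost of exploring with $v$, and $\rho(\theta)$ is the regret of $v_0$ when the true law is $\theta$. The function $\rho$ is convex and nonnegative. We say that nonnegative numbers $(\xi_v)_{v\in V}$ *control* $\theta$ if (2) holds for all neighbors. Given $r>0$, we write
$$X^2=\sum_{v\in V}\frac{\xi_v^2}{r+\Delta_v}.\tag{3}$$

**Lemma 3** *(Path bound).* If $\xi$ controls $\theta$, then $\rho(\theta)\le r/2+2kX^2$.

*Proof.* Let $u\in V$ minimize $v\cdot\theta$. Sum (2) along the path from $u$ to $v_0$ given by Lemma 1(b). This path has at most $k$ vertices, each with $\Delta_v\le\Delta_u$. By Cauchy–Schwarz,
$$\rho(\theta)=-\Delta_u+(v_0-u)\cdot(\theta-f)\le-\Delta_u+2X\sqrt{k(r+\Delta_u)}.$$
The last term is at most $2kX^2+(r+\Delta_u)/2$. ∎

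The factor $k$ in Lemma 3 is the cost of chaining comparisons. Section 6 shows that, on average, it can be replaced by a power of $\log k$.

## 5 Robust Estimator

We now let the learner choose its estimator against the worst case. Bias is allowed, and the objective charges for it. For distributions $q$ on $V$, vectors $y\in\mathbb R^V$ and a parameter $\lambda>0$, let
$$\Psi(q)=\sum_{a\in V}\Big(q_a\log\frac1{q_a}+\sqrt{q_a/k}\Big),\qquad \Omega(y)=\max_q\{q\cdot y+\lambda\Psi(q)\}.$$
The function $\Psi$ is concave, with $0\le\Psi\le1+\log k$.

**Definition 2** *(Robust formulation).* Over fully supported $\pi$ and functions $G:[k]\times[m]\to\mathbb R^V$, let
$$\mathrm{val}(y)=\inf_{\pi,G}\ \max_{a\in V,\,x\in[d]}\ \sum_i\pi_i\Big[L_{ix}-a_x-G_a(i,\Phi_{ix})+\Omega\big(y+G(i,\Phi_{ix})\big)-\Omega(y)\Big].\tag{4}$$

Here $G_a$ estimates the regret against action $a$, and the first three terms measure its bias. The increment of $\Omega$ penalizes its mean and variability. The problem is convex in the variables $\pi_i$ and $\pi_iG(i,\cdot)$.

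To bound (4), we let the adversary move first. It chooses a joint law $\nu$ of $(a,x)$. Let $q$ and $f$ be the marginals of $\nu$, and let $\theta_a$ be the law of $x$ given $a$. Define $\Delta$ and $\rho$ from this $f$, and set
$$r=\sum_aq_a\rho(\theta_a)=h(f)-\sum_aq_ah(\theta_a).$$
Let $q^{is}$ be the posterior of $a$ after action $i$ returns signal $s$. The information gained by action $i$ is
$$I_i=\Psi(q)-\sum_s(S_if)_s\Psi(q^{is})\ge0 .$$

**Lemma 4.** For every $y$, $\ \mathrm{val}(y)\le\sup_\nu\min_{v\in V}\{r+\Delta_v-\lambda I_v\}$.

The proof, in Appendix B, exchanges the two optimizations and solves for the best estimator against a fixed $\nu$. It remains to show that $r$ is small whenever no action is informative relative to its cost.

## 6 Least Favorable Distributions

### 6.1 Mixtures of Two Points

For $\theta^+,\theta^-\ge0$, define
$$\phi_\pm(v)=v\cdot\theta^\pm-h(\theta^\pm),$$
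$$J(\theta^+,\theta^-)=\min_{v\in V}\{\phi_+(v)+\phi_-(v)\}=h(\theta^++\theta^-)-h(\theta^+)-h(\theta^-).$$
Thus $J/2$ is the regret that cannot be avoided under an even mixture of the two points. We will show that $J$ is small if $\phi_+-\phi_-$ is close to a slowly varying function. For neighbors $v,v'$, put $\ell(v,v')=(\|v-v'\|-1/k)_+$.

**Definition 3** *(Smoothing).* Let $U\subseteq V$ and $\delta:U\to\mathbb R$. A smoothing of $\delta$ is a pair of functions $\bar\delta,w$ on $U$ such that, for all $v\in U$ and all neighbors $v,v'\in U$,
$$|\delta(v)-\bar\delta(v)|\le w_v,\qquad|\bar\delta(v)-\bar\delta(v')|\le\ell(v,v')\min\{w_v,w_{v'}\}.$$

**Definition 4** *(Admissible set).* A set $U\subseteq V$ is admissible for $(\theta^+,\theta^-)$ if it contains every $v$ with $\phi_+(v)+\phi_-(v)\le3J$, and every neighbor $v'$ of such a $v$ with $\min\{\phi_+(v'),\phi_-(v')\}\le4J$.

**Lemma 5** *(Two-point inequality).* If $U$ is admissible and $(\bar\delta,w)$ is a smoothing of $\phi_+-\phi_-$ on $U$, then
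$$J(\theta^+,\theta^-)\le10\sqrt\Lambda\,\|w\|_2 .$$

Summing along a path would give a bound in terms of $\|w\|_1$. Replacing it by $\|w\|_2$ is the source of our improvement. The proof, in Appendix C, picks a level of $\bar\delta$ near which there is little weight, and builds a potential that penalizes passing that level. If $J$ were large, Lemma 1(a) would produce a neighbor with lower potential than the minimizer.

The minimum in Definition 3 is demanding, since one weight must serve every edge at its vertex. The next result shows that such weights are nevertheless small.

**Lemma 6.** Fix $U\subseteq V$. Let $\delta$ be a random function on $U$ with $\mathbb E(\delta(v)-\delta(v'))^2\le\varepsilon^2\|v-v'\|^2$ for all neighbors in $U$. Then $\delta$ has a smoothing with $\mathbb E\|w\|_2^2\le49k\Lambda^2\varepsilon^2$.

The proof, in Appendix D, averages $\delta$ with the kernel of the exponential mechanism (McSherry and Talwar 2007). Similar averaging is used for Lipschitz extension by Lee and Naor (2005).

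### 6.2 General Mixtures

**Theorem 1.** Let $\theta\in\mathcal D$ and $\xi$ be random, defined on a finite probability space whose atoms have probability at least $1/(2k^3)$. Suppose that $\mathbb E\theta=f$ and that $\xi$ controls $\theta$. Let $r,\beta>0$ satisfy
$$\mathbb E\rho(\theta)\le r,\qquad k\beta\le r,\qquad\mathbb E\xi_v^2\le\beta(r+\Delta_v)\quad\text{for all }v\in V.$$
Then $\mathbb E\rho(\theta)\le C_0\Lambda^2\sqrt{k\beta r}$, where $C_0=7200$.

The proof is in Appendix E. It passes from $\theta$ to its mean by repeatedly averaging two independent copies, and applies Lemmas 5 and 6 at each step.

## 7 Regret Bounds

Let $\kappa=\min\{4k^2,\,C_1k\Lambda^4\}$, where $C_1$ is the universal constant from Appendix F, and let $\lambda=2m\sqrt{n\kappa/(1+\log k)}$. The learner starts with $y=0$. In each round it does the following:

1. Find $(\pi,G)$ whose objective in (4) is at most $4\kappa m^2/\lambda$.
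2. Draw $i\sim\pi$ and observe the signal $s$.
3. Replace $y$ by $y+G(i,s)$.

**Theorem 2** *(Upper bound).* Under Assumptions 1 and 2, the first step is always feasible, and $\mathrm{Reg}_n\le4m\sqrt{n\kappa(1+\log k)}$. In particular, for a universal constant $C$,
$$\mathrm{Reg}_n\le\min\Big\{8km\sqrt{n(1+\log k)},\ \ Cm\sqrt{kn}\,(\log k)^{5/2}\Big\}.$$

The proof is in Appendix F. It applies Theorem 1 to the comparators with $q_a\ge k^{-3}$, and Lemma 3 to the rest. For the latter, the square-root term in $\Psi$ makes up the factor $k$ that Lemma 3 loses.

**Theorem 3** *(Lower bound).* For all $k,m\ge2$, there is a game satisfying Assumptions 1 and 2 such that, for every $n$,
$$\mathrm{Reg}^*_n\ge\tfrac1{101}\min\{n,\,m\sqrt{kn}\}.$$

The game, given in Appendix G, is a bandit whose observations share a hidden offset. It combines the $\sqrt{kn}$ bound of Auer et al. (2002) with the linear dependence on $m$ that Lattimore and Szepesvári (2019a) found for two actions. Since regret never exceeds $n$, we obtain the following.

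**Corollary 3.1.** Among non-degenerate locally observable games with $k$ actions and $m$ signals, the supremum of $\mathrm{Reg}^*_n$ equals $\min\{n,m\sqrt{kn}\}$ up to a factor $O((\log k)^{5/2})$.

## 8 Conclusion and Future Work

We have determined, up to logarithms in $k$, how the worst-case regret of non-degenerate locally observable games depends on their size. For a fixed number of signals, these games are essentially no harder than multi-armed bandits, however long the chains of comparisons between actions may be.

The power of $\log k$ remains open. Our constant $C$ is also large, so the first bound in Theorem 2 is the better one for moderate $k$. Finally, degenerate games fall outside our analysis, because a comparison may then need more than two actions and Lemma 2 no longer applies.

## A Proof of Lemma 1

(a) Rescale so that $\theta\in\mathcal D$. Since $\theta\notin C_v$, it violates the inequality defining some facet $Q$ of the full-dimensional polytope $C_v$. This facet does not lie in the boundary of $\mathcal D$, because $\theta\in\mathcal D$. Points in the relative interior of $Q$ are therefore limits of points of $\mathcal D\setminus C_v$, so they are covered by the cells of $V\setminus\{v\}$. One of these cells, $C_{v'}$, meets $Q$ in dimension $d-2$.

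The function $\eta\mapsto(v'-v)\cdot\eta$ is nonnegative on $C_v$ and not identically zero on $\mathcal D$. It vanishes on $C_v\cap C_{v'}$, and hence on the affine hull of $Q$. It follows that $v'$ is a neighbor of $v$ and that this function is negative at $\theta$.

(b) Take $\eta$ in the relative interior of $C_{v_0}$. Since loss vectors are distinct, $v_0$ is the unique minimizer of $v\cdot\eta$. It is thus the unique minimizer of $v\cdot(f+\epsilon\eta)$ for every $\epsilon>0$. Applying (a) repeatedly gives a path from $u$ to $v_0$ along which this objective strictly decreases. Since $V$ is finite, for small enough $\epsilon$ no such step increases $v\cdot f$. ∎

## B Proof of Lemma 4

The maximum in (4) equals a maximum over laws $\nu$. The objective is then linear in $\nu$, which ranges over a compact simplex. It is continuous and convex in $(\pi_i,\pi_iG(i,\cdot))_i$, since the perspective of the convex function $\Omega$ is convex. By the minimax theorem of Sion (1958), the infimum and the maximum can be exchanged.

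Fix $\nu$ and $\pi$. The infimum over $G$ separates over the pairs $(i,s)$ of positive probability. Since $\Psi$ is continuous and concave, Fenchel duality gives
$$\inf_{g\in\mathbb R^V}\{\Omega(y+g)-q^{is}\cdot g\}=q^{is}\cdot y+\lambda\Psi(q^{is}).$$
The posteriors average to $q$, so the infimum over $G$ is
$$\sum_i\pi_i\Big[L_i\cdot f-\sum_aq_a\,a\cdot\theta_a-\lambda I_i\Big]+\big[q\cdot y+\lambda\Psi(q)-\Omega(y)\big].$$
The last bracket is nonpositive, and $a\cdot\theta_a\ge h(\theta_a)$. Letting $\pi$ tend to the point mass at any $v\in V$ gives the bound $r+\Delta_v-\lambda I_v$. ∎

## C Proof of Lemma 5

Write $\delta=\phi_+-\phi_-$ and $\Sigma=\phi_++\phi_-\ge J$. Suppose, for a contradiction, that $J>10\sqrt\Lambda\|w\|_2$. Then $w_u<J/10$ for every $u\in U$.

**Step 1: Choosing a level.** For $t\in[-J/2,J/2]$, let $A(t)=\{u\in U:|\bar\delta(u)-t|\le3w_u\}$. The integral of $\sum_{u\in A(t)}w_u$ over $t$ is at most $6\|w\|_2^2$. We can therefore fix $t$ so that $A=A(t)$ satisfies
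$$4\Lambda\sum_{u\in A}w_u\le24\Lambda\|w\|_2^2/J<J/4.\tag{5}$$
Put $z=\bar\delta-t$.

**Step 2: A convex function.** Let $\chi(\tau)=\tau\log(1+k\tau)$. On $[0,1]$ this function is convex, and
$$0\le\chi,\chi'\le\Lambda,\qquad\chi(\tau)\ge\tau\chi'(\tau)-\chi(\tau)=\frac{k\tau^2}{1+k\tau}\ge(\tau-1/k)_+.\tag{6}$$
For $u,v\in V$, let $N_u(v)=\max_x(u_x-v_x)_+$, and define
$$\psi(v)=4\sum_{u\in A}w_u\,\chi(N_u(v)).$$
By (5), $0\le\psi<J/4$.

Given $v$, let $p_u=\chi'(N_u(v))\,\mathbf e_x$, where $x$ attains $N_u(v)$ and $\mathbf e_x$ is the corresponding basis vector. Note that $p_u=0$ when $N_u(v)=0$. Put $p=4\sum_{u\in A}w_up_u$. Then $p\ge0$ and $\|p\|_1<J/4$. For any $v'\in V$, convexity gives
$$b_u:=\chi(N_u(v'))-\chi(N_u(v))+p_u\cdot(v'-v)\ge0 .$$
Two of these remainders are explicit. We have $b_v=\chi(N_v(v'))$, and $b_{v'}=\tau\chi'(\tau)-\chi(\tau)$ with $\tau=N_{v'}(v)$. One of $N_v(v')$ and $N_{v'}(v)$ equals $\|v-v'\|$. For neighbors $v,v'$, (6) therefore gives $b_v+b_{v'}\ge\ell(v,v')$. Consequently,
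$$b:=\psi(v')-\psi(v)+p\cdot(v'-v)\ge0,\qquad b\ge4\ell(v,v')\min\{w_v,w_{v'}\}\ \text{ if }v,v'\in A.\tag{7}$$

**Step 3: The potential.** For $u\in U$ and $\sigma\in\{+1,-1\}$, define
$$F(u,\sigma)=2\phi_\sigma(u)-\sigma t+4(-\sigma z(u))_+-\psi(u).$$
Direct subtraction gives
$$F(u,\sigma)-F(u,-\sigma)=2\sigma(\delta(u)-t)-4\sigma z(u)\ge-2w_u-2\sigma z(u).\tag{8}$$
Let $(v,\sigma)$ minimize $F$. By (8),
$$\sigma z(v)\ge-w_v.\tag{9}$$
It follows that
$$2\phi_\sigma(v)-\sigma t=\Sigma(v)+\sigma(\delta(v)-t)\ge\Sigma(v)-2w_v\ge\Sigma(v)-J/5.\tag{10}$$
In particular, $2\phi_\sigma(v)\ge3J/10$.

A minimizer $v_1$ of $\Sigma$ lies in $U$. Choosing $\sigma_1$ with $\sigma_1z(v_1)\ge0$ gives $F(v_1,\sigma_1)\le5J/2$. By (10) and minimality, $\Sigma(v)\le5J/2+J/5+J/4<3J$.

**Step 4: An improving neighbor.** Take $p$ at $v$ as in Step 2, and let $c=2\theta^\sigma+p\ge0$. If $u\in V$ satisfies $\phi_\sigma(u)=0$, then
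$$c\cdot(u-v)\le-2\phi_\sigma(v)+\|p\|_1<0 .$$
By Lemma 1(a), $v$ has a neighbor $v'$ with $c\cdot(v'-v)<0$. This neighbor satisfies $\phi_\sigma(v')\le\phi_\sigma(v)+\|p\|_1/2\le4J$, so $v'\in U$ by admissibility.

Let $D=(-\sigma z(v'))_+-(-\sigma z(v))_+$. By Definition 3, $D\le\ell(v,v')\min\{w_v,w_{v'}\}$. By minimality and (7),
$$0\le F(v',\sigma)-F(v,\sigma)=c\cdot(v'-v)+4D-b<4D-b.\tag{11}$$
Hence $D>0$, which forces $\sigma z(v')<0$ and therefore $\sigma z(v)<w_v$. Together with (9), this shows that $v\in A$.

If $v'\in A$, then (7) gives $b\ge4D$, contradicting (11). If $v'\notin A$, then $-\sigma z(v')>3w_{v'}$, and (8) gives
$$F(v',\sigma)-F(v',-\sigma)\ge4w_{v'}\ge4D.$$
With (11), this yields $F(v',-\sigma)<F(v,\sigma)$, contradicting minimality. ∎

## D Proof of Lemma 6

Let $\mathrm{dist}$ be the shortest-path distance in the neighbor graph induced on $U$, with edge lengths $\ell$. It is infinite between components. Let $K_v$ be the distribution on $U$ with $K_v(u)\propto\exp(-\mathrm{dist}(v,u))$. Define
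$$\bar\delta(v)=\sum_uK_v(u)\delta(u),\qquad w_v=7\sum_uK_v(u)\,|\delta(u)-\delta(v)|.$$
Clearly $|\delta(v)-\bar\delta(v)|\le w_v$.

Take neighbors $v,v'\in U$, and write $\ell=\ell(v,v')\le1$. On their component, $K_{v'}/K_v$ lies in $[e^{-2\ell},e^{2\ell}]$, so $|K_{v'}-K_v|\le7\ell K_v$. Therefore
$$|\bar\delta(v')-\bar\delta(v)|=\Big|\sum_u(K_{v'}(u)-K_v(u))(\delta(u)-\delta(v))\Big|\le\ell\,w_v .$$
Exchanging $v$ and $v'$ shows that $(\bar\delta,w)$ is a smoothing.

A simple path has fewer than $k$ edges, so its length in the maximum norm exceeds its $\ell$-length by at most one. Minkowski's inequality gives
$$\mathbb E(\delta(u)-\delta(v))^2\le\varepsilon^2(1+\mathrm{dist}(v,u))^2 .$$
The normalizing constant of $K_v$ is at least one. Hence $K_v$ gives mass at most $e^{-\tau}$ to $\{u:\mathrm{dist}(v,u)>\log k+\tau\}$, for every $\tau\ge0$. The kernel is not random, so Jensen's inequality yields
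$$\mathbb Ew_v^2\le49\varepsilon^2\int_0^\infty(1+\log k+\tau)^2e^{-\tau}\,d\tau\le49\varepsilon^2\Lambda^2 .$$
Summing over $v$ completes the proof. ∎

## E Proof of Theorem 1

**Step 1: Reduction to pairs.** For $j\ge0$, let $\theta_j^+$ and $\theta_j^-$ be independent, each the average of $2^j$ independent copies of $\theta$. Put $H_j=\mathbb Eh(f+\theta_j^+)$. Then $H_j\to2h(f)$ by the law of large numbers. By the definition of $J$ and the homogeneity of $h$,
$$\mathbb EJ(f,\theta)=H_0-h(f)-\mathbb Eh(\theta),\qquad\mathbb EJ(f+\theta_j^+,f+\theta_j^-)=2(H_{j+1}-H_j).$$
Since $\mathbb E\rho(\theta)=h(f)-\mathbb Eh(\theta)$, we obtain
$$\mathbb E\rho(\theta)=\mathbb EJ(f,\theta)+\frac12\sum_{j\ge0}\mathbb EJ(f+\theta_j^+,f+\theta_j^-).\tag{12}$$

**Step 2: Admissible sets.** For each pair in (12), we find a random $M\ge0$ such that every set containing $\{v:\Delta_v\le M\}$ is admissible, and
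$$\mathbb EM\le21r,\qquad M\le42k^3r.\tag{13}$$

First consider $(f+\theta_j^+,f+\theta_j^-)$, and write $\rho_\pm=\rho(\theta_j^\pm)$. The inequalities
$$h(f)+h(\theta_j^\pm)\le h(f+\theta_j^\pm)\le v_0\cdot(f+\theta_j^\pm)$$
give $\phi_\pm(v_0)\le\rho_\pm$ and $\phi_\pm(v)\ge\Delta_v-\rho_\pm$. Thus $J\le\rho_++\rho_-$, and $M=5(\rho_++\rho_-)$ suffices. Convexity of $\rho$ and the condition on the atoms give $\mathbb E\rho_\pm\le r$ and $\rho_\pm\le2k^3r$. This proves (13) for these pairs.

Next consider $(f,\theta)$. Here $\phi_+=\Delta$ and $J\le\rho(\theta)$. Let $\phi_+(v)+\phi_-(v)\le3J$, and let $v'$ be a neighbor as in Definition 4. Either $\Delta_{v'}\le4J$, or $\theta\cdot(v'-v)\le4J$. In the second case, (2) gives
$$\Delta_{v'}\le7J+\xi_v+\xi_{v'} .$$
By (3), $\xi_u\le X\sqrt{r+\Delta_u}\le(X^2+r+\Delta_u)/2$ for every $u$. Substituting this and using $\Delta_v\le3J$ gives $\Delta_{v'}\le17J+2X^2+2r$. So $M=17\rho(\theta)+2X^2+2r$ suffices. Its mean is at most $21r$, because $\mathbb EX^2\le k\beta\le r$. The condition on the atoms gives the rest of (13).

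**Step 3: Bounding each pair.** For integers $i\ge0$, define the non-random sets $U_i=\{v\in V:r+\Delta_v\le2^ir\}$. For neighbors $v,v'\in U_i$, (2) gives
$$\mathbb E\big((v-v')\cdot(\theta-f)\big)^2\le4\beta2^ir\,\|v-v'\|^2 .$$
Fix a pair in (12). The increments of its function $\phi_+-\phi_-$ satisfy this bound multiplied by a factor $\gamma$. We have $\gamma=1$ for $(f,\theta)$, and $\gamma=2^{1-j}$ for the $j$th pair by independence. Lemma 6 gives a smoothing on $U_i$ whose weight norm $W_i=\|w\|_2$ satisfies
$$\mathbb EW_i^2\le196\,\gamma k\Lambda^2\beta2^ir .$$

Let $i^*=\lceil\log_2(1+M/r)\rceil$. Then $U_{i^*}$ is admissible. By (13), $\mathbb E2^{i^*}\le44$, and $i^*$ lies in a fixed set $\mathcal I$ of at most $5\Lambda$ integers. Lemma 5 gives
$$J\le10\sqrt\Lambda\,W_{i^*}\le10\sqrt\Lambda\;2^{i^*/2}\Big(\sum_{i\in\mathcal I}2^{-i}W_i^2\Big)^{1/2}.$$
By Cauchy–Schwarz,
$$\mathbb EJ\le10\sqrt{44\cdot5\cdot196}\;\Lambda^2\sqrt{\gamma k\beta r}\le2100\,\Lambda^2\sqrt{\gamma k\beta r}.$$
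Substituting into (12) proves the theorem, since $1+\frac12\sum_{j\ge0}2^{(1-j)/2}=2+\sqrt2$ and $2100(2+\sqrt2)<7200$. ∎

## F Proof of Theorem 2

Fix a law $\nu$ as in Section 5, and suppose first that $r>0$. Define
$$\beta=\max_{v\in V}\frac{2m^2I_v}{r+\Delta_v}.$$
Steps 1 to 3 show that $r\le\kappa\beta$.

**Step 1: Information controls the outcome law.** Let $\xi_{av}=m\|S_v(\theta_a-f)\|_1$. By Lemma 2, $(\xi_{av})_v$ controls $\theta_a$. Let $X_a^2$ be the corresponding sum (3). Bayes' rule gives
$$I_v=\sum_aq_a\,\mathrm{KL}(S_v\theta_a\,\|\,S_vf)+\sum_a\sqrt{q_a/k}\,\Big(1-\sum_s\sqrt{(S_v\theta_a)_s(S_vf)_s}\Big).$$
For distributions $P$ and $Q$, we have $\mathrm{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$ by Pinsker's inequality, and $1-\sum_s\sqrt{P_sQ_s}\ge\frac18\|P-Q\|_1^2$ by Cauchy–Schwarz. Hence
$$\sum_aq_a\xi_{av}^2\le\beta(r+\Delta_v),\qquad\sum_a\sqrt{q_a/k}\;\xi_{av}^2\le4\beta(r+\Delta_v).\tag{14}$$
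Averaging Lemma 3 over $a$ gives $r\le r/2+2k^2\beta$. Thus $r\le4k^2\beta$, and in particular $\beta>0$.

**Step 2: Rare comparators.** Call $a$ *rare* if $q_a<k^{-3}$, and *common* otherwise. A rare $a$ satisfies $q_a\le k^{-1}\sqrt{q_a/k}$, so (14) gives $\sum_{a\text{ rare}}q_aX_a^2\le4\beta$. The rare comparators have total probability at most $1/4$. By Lemma 3,
$$\sum_{a\text{ rare}}q_a\rho(\theta_a)\le r/8+8k\beta.\tag{15}$$

**Step 3: Common comparators.** We show that $r\le C_1k\Lambda^4\beta$, and may assume $k\beta\le r$. Draw $a\sim q$ and an independent fair coin. Let $Z=a$ if $a$ is common and the coin shows heads, and let $Z=*$ otherwise. Every value of $Z$ has probability at least $1/(2k^3)$.

Set $\theta=\mathbb E[\theta_a\mid Z]$ and $\xi_v=\mathbb E[\xi_{av}\mid Z]$. By Jensen's inequality and (14), these satisfy all the hypotheses of Theorem 1. Since $\rho\ge0$,
$$\sum_{a\text{ common}}q_a\rho(\theta_a)\le2\,\mathbb E\rho(\theta)\le2C_0\Lambda^2\sqrt{k\beta r}.$$
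Adding (15) and using $k\beta\le r$ gives $7r/8\le(8+2C_0)\Lambda^2\sqrt{k\beta r}$. The claim follows with $C_1=\big(\tfrac87(8+2C_0)\big)^2$.

**Step 4: The robust value.** If $\lambda\beta\ge2m^2$, the action $v$ attaining $\beta$ has $r+\Delta_v-\lambda I_v\le0$. Otherwise $v_0$ gives a value of at most $r\le\kappa\beta\le2\kappa m^2/\lambda$. If $r=0$, then $v_0$ gives at most zero. By Lemma 4, $\mathrm{val}(y)\le2\kappa m^2/\lambda$ for every $y$, so the first step of the algorithm is feasible.

**Step 5: The regret.** Let $y_t$ be the state after round $t$, and fix $a\in V$. The choice of $(\pi,G)$ ensures that
$$\mathbb E[L_{i_tx_t}-a_{x_t}]\le\mathbb E\big[y_{t,a}-y_{t-1,a}-\Omega(y_t)+\Omega(y_{t-1})\big]+4\kappa m^2/\lambda .$$
Sum over $t$, and use $\Omega(y_n)\ge y_{n,a}$ and $\Omega(0)\le\lambda(1+\log k)$. Some action that is best in hindsight lies in $V$. Therefore
$$\mathrm{Reg}_n\le\lambda(1+\log k)+4n\kappa m^2/\lambda=4m\sqrt{n\kappa(1+\log k)}.\qquad∎$$

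## G Proof of Theorem 3

In this appendix, $\pi$ denotes the usual numerical constant. The outcomes are pairs $(z,b)\in[m-1]\times\{0,1\}^k$. Action $i$ has loss $b_i$ and signal $z+b_i\in[m]$. Each action is uniquely optimal at some outcome, so Assumption 1 holds. Differences of losses equal differences of signals, so Assumption 2 holds.

Draw outcomes independently across rounds. Let $z$ be independent of $b$, with law $\mu(s)=\frac2m\sin^2(\pi s/m)$, so that $\mu(0)=\mu(m)=0$. Then
$$\sum_{s=1}^m\Big(\sqrt{\mu(s)}-\sqrt{\mu(s-1)}\Big)^2=2-2\cos(\pi/m)\le\pi^2/m^2 .$$

Under $\mathbb P_0$, the bits $b_j$ are independent and fair. Under $\mathbb P_i$, the mean of $b_i$ is lowered to $1/2-\varepsilon$, where $\varepsilon\le1/4$. Only the signal law of action $i$ changes, from $P$ to $Q$, where
$$P(s)=\tfrac12\big(\mu(s)+\mu(s-1)\big),\qquad Q(s)=P(s)+\varepsilon\big(\mu(s)-\mu(s-1)\big)\ge P(s)/2 .$$
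Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(P\|Q)\le4\varepsilon^2\sum_{s=1}^m\frac{(\mu(s)-\mu(s-1))^2}{\mu(s)+\mu(s-1)}\le\frac{8\pi^2\varepsilon^2}{m^2}.$$

Let $n_i$ be the number of plays of action $i$. The chain rule and Pinsker's inequality give
$$\mathbb E_in_i\le\mathbb E_0n_i+\frac{2\pi\varepsilon n}{m}\sqrt{\mathbb E_0n_i}.$$
Take $\varepsilon=\min\{1/4,\ m\sqrt{k/n}/(8\pi)\}$. Averaging over $i$ and using the concavity of the square root,
$$\frac1k\sum_i\mathbb E_in_i\le\frac nk+\frac n4\le\frac{3n}4 .$$
For some $i$, the expected regret against action $i$ under $\mathbb P_i$ is therefore at least
$$\varepsilon n/4=\min\{n/16,\ m\sqrt{kn}/(32\pi)\}.$$
Some fixed outcome sequence has regret at least this large. Since $32\pi<101$, the theorem follows. ∎
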